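# Reusable Preconditioners for Newton Systems Need Nearly Quadratic Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the storage needed by the linear solver inside an inexact Newton method. Sketching and short-recurrence Krylov solvers keep only a few vectors, but they start afresh on every Newton system. A dense factorization can be reused for as long as the matrix changes little. We prove that, in the worst case, there is nothing in between.

For every $\eta>0$, we construct sequences of $N\times N$ positive definite matrices that have polynomial condition number and agree up to a factor $1+N^{-100}$. On these sequences, any randomized solver that carries $N^{2-\eta}$ bits from one system to the next needs $\Omega(N)$ exact matrix–vector products *for every system*. This is the order of the cost of reading the whole matrix, whereas $O(N^2\log N)$ bits reduce the cost to $O(1)$. The bound covers preconditioners, recycled subspaces and warm starts of any form, with unlimited computation.

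We also treat a single system whose products carry an inverse-polynomial relative error. Here $N$ products suffice with $O(N^2\log N)$ bits of working memory. With $N^{2-\eta}$ bits, no fixed polynomial number of products suffices for all polynomially conditioned systems.

## 1 Introduction

Sequential quadratic programming (SQP) treats the problem
$$\min_{x\in\mathbb R^n} f(x)\qquad\text{s.t.}\quad c(x)=0\in\mathbb R^m$$
by solving, at each iteration $k$, the Newton system
$$\Gamma_k\Delta z=-\nabla\mathcal L_k,\qquad \Gamma_k=\begin{pmatrix}B_k&G_k^T\\G_k&0\end{pmatrix}.\tag{1}$$
Here $\mathcal L$ is the Lagrangian, $B_k$ approximates its Hessian in $x$, and $G_k$ is the constraint Jacobian. Hong, Na, Mahoney and Kolar (2023) solve (1) inexactly with the sketch-and-project iteration of Gower and Richtárik (2015), and they prove global and local convergence. One of their reasons for this choice is its low storage cost. Their inner solver starts from zero and keeps nothing about $\Gamma_k$ for later iterations.

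Keeping something can help a great deal. When consecutive matrices are close, one factorization preconditions all of them, and each further system costs a constant number of products. Many methods seek part of this benefit with much less storage. Examples are limited-memory quasi-Newton preconditioners (Morales and Nocedal, 2000), Krylov subspace recycling (Parks et al., 2006), Nyström preconditioners (Frangella et al., 2023) and learned preconditioners. We ask whether any such compromise can work for general Newton systems.

Counting matrices does not answer this question, because the solver can combine what it has stored with new products. For example, let $P$ be a random projector of rank $N/2$. The matrix $I+\kappa P$ has no spectral approximation with a short description, yet conjugate gradients solve it in two steps with nothing stored.

### 1.1 Main Results

We show that no general compromise exists. Fix $\eta>0$ and $\tau\ge0$. The table gives numbers of products for $N\times N$ positive definite systems of polynomial condition number.

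| Setting | $O(N^2\log N)$ bits | $N^{2-\eta}$ bits |
|---|---|---|
| Nearly identical matrices, exact products (Theorem 4.2) | $O(1)$ per system after the first | $\Omega(N)$ per system |
| One matrix, slightly inexact products (Theorem 3.4) | $N$ in total | more than $N^\tau$ |

In the first row, only the storage carried between systems is limited. The solver may compute its stored string from a full reference matrix, and it only has to halve the error in the energy norm. The bound is optimal up to a constant factor, since $N$ products reveal the matrix. The storage exponent 2 is also optimal. Corollary 4.3 transfers this result to (1), with the ill-conditioning in either $B_k$ or $G_k$. In the second row, the working memory is limited at every step.

The standard way to handle $M$ stored bits is to run a $t$-product solver on $k$ right-hand sides and pool the runs. This requires $kt\le N$, since otherwise the pooled products reveal the matrix. Because $k$ solutions contain only about $kN\log N$ bits, the argument cannot prove much more than $t\ge N^2/M$. For $M=N^{2-\eta}$, this is $N^\eta$.

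We get past this limit with a matrix that has several widely separated levels. A very small drift hides each level from any query that is not almost orthogonal to the levels above it. We then show that each level lets through at most an $N^{-\eta/3}$ fraction of the directions that reach it. These losses multiply, so deeper levels remain hidden from larger and larger pools of runs.

The results have three limitations.

- The exponent of the condition number is large. It is $2^{O(1/\eta)}$ in the first row and also grows with $\tau$ in the second.
- The drift and the product error can be any inverse polynomial in $N$, but the condition number must then be a larger polynomial. We do not treat exact products with an exactly fixed matrix.
- The bounds concern the inner solver on a given sequence of systems, as in parametric or minibatch Newton methods. They are not lower bounds for optimization methods that may return to an earlier matrix.

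### 1.2 Related Literature

Our results draw on three lines of work.

**Matrix–vector lower bounds.** Braverman et al. (2020) prove an $\Omega(N)$ bound for one polynomially conditioned system by conditioning a Wishart matrix on adaptive queries. Dereziński et al. (2026) and Shamir (2026) obtain the optimal dependence on the condition number. Zhang et al. (2026) bound the expected overlap of adaptive queries with the null space of a singular Wishart matrix. In these works, the algorithm starts with no information about the matrix. We use the Wishart conditioning of Braverman et al. and its analogue for symmetric Gaussian matrices (Simchowitz et al., 2018).

**Computation with preprocessing.** For inverting a permutation, the pooling argument matches the algorithm of Hellman (1980); see Yao (1990). Corrigan-Gibbs and Kogan (2019) explain why stronger bounds for inverting functions are difficult. There is a linear analogue of Hellman's tradeoff. For a fixed generic matrix in exact arithmetic, a block Krylov representation of the inverse uses $O(N^2/t)$ numbers and is applied with $O(t)$ products (Eberly et al., 2006). Theorem 4.2 shows that no tradeoff of this kind is possible when storage is counted in bits and the matrix drifts. We know of no earlier lower bound for preconditioned linear solves that exceeds $N^2/M$ by a polynomial factor.

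**Optimization with limited memory.** Sharan et al. (2019) prove a memory–sample tradeoff for linear regression. Marsden et al. (2022), Blanchard et al. (2023), Chen and Peng (2023) and Menart et al. (2026) prove memory–query tradeoffs for nonsmooth convex optimization. Blanchard (2024) and Yu and Blanchard (2026) obtain stronger ones for feasibility problems with a separation oracle.

We borrow three ideas from this area. The union bound over memory states at the start of a time block goes back to Borodin and Cook (1982). The difficulty of producing many vectors orthogonal to a random matrix is central to Marsden et al. Nesting that difficulty over several time scales is due to Blanchard, whose argument is the closest to ours. A separation oracle can decline to reveal its deeper levels, whereas every product with a matrix depends on all of them. Our main task is to hide the levels inside a single linear operator.

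**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_W=(v^TWv)^{1/2}$. The coordinate vectors are $e_1,\dots,e_N$. A *Gaussian* vector or matrix has independent $\mathcal N(0,1)$ entries unless another law is specified. All algorithms are measurable, and their *coins* are arbitrary random variables independent of the instance. Asymptotic notation refers to $N\to\infty$ with the exponents $\eta,\alpha,\tau$ fixed, and it is uniform over algorithms.

## 2 Sketching Solvers with Limited Storage

We now define the two models and the hard instance. Fix $\eta\in(0,1)$ and $\alpha\ge6$, and set
$$M=\lfloor N^{2-\eta}\rfloor,\qquad \rho=N^{-\alpha}.$$
For $W\succ0$ and $b\ne0$, we say that $x$ *solves* $(W,b)$ if
$$\|x-W^{-1}b\|_W\le\tfrac12\|W^{-1}b\|_W.\tag{2}$$
A sketch $WS$ with $d$ columns counts as $d$ products.

### 2.1 Preconditioning Schemes

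An *$(M,t)$-scheme* consists of an encoder and a solver, which share their coins. The encoder reads a reference matrix $H\succ0$ and writes $M$ bits. The solver receives these bits and a vector $b$. It makes at most $t$ adaptive exact products $v\mapsto Wv$ with the current matrix $W$ and returns $x$. Neither part is limited in time, workspace or precision.

We take the current matrix to be
$$W=H^{1/2}(I+\rho\,\Xi)H^{1/2},\tag{3}$$
where $\Xi$ is drawn independently from the Gaussian orthogonal ensemble (GOE). Thus $\Xi$ is symmetric, with independent centered normal entries of variance 1 above the diagonal and 2 on it. Except with probability $e^{-\Omega(N^2)}$, we have $\|\Xi\|\le N$, and hence
$$(1-\rho N)H\preceq W\preceq(1+\rho N)H.\tag{4}$$

This is the drift seen by a minibatch Newton method for least squares. Indeed, the sample covariance of $\rho^{-2}$ draws from $\mathcal N(0,H)$ is within $o(1)$ of (3) in total variation (Bubeck et al., 2016). We do not use this fact.

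### 2.2 Solvers with Bounded Working Memory

For $H\succeq I$, define the noisy product
$$\mathcal O(v)=Hv+\rho\|v\|_H\,\zeta,\tag{5}$$
where $\zeta$ is a fresh Gaussian vector at each call. Since $\|v\|_H\le\|Hv\|$, the relative error is at most $\rho N$, except with probability $e^{-\Omega(N^2)}$.

An *$M$-bit solver* keeps a state of $M$ bits, which is initially blank. At each step, it chooses a query $v$, receives $\mathcal O(v)$ and computes a new state. The query, the update and the final output may depend on the current state, $b$, the step number and the coins. The update may also depend on the answer just received.

### 2.3 The Hard Instance

Given $\tau\ge0$, define
$$T=N^{\tau+2},\quad L=\Big\lceil\frac{3(\tau+2)}\eta\Big\rceil+1,\quad \Lambda=\frac{TN^6}\rho,\quad K=2^{L+3}(\alpha+\tau+8),$$
$$r=\Big\lfloor\frac N{2L}\Big\rfloor,\qquad Q=\Big\lfloor\frac r4\Big\rfloor,\qquad j=\lceil N^{1-\eta/2}\rceil .$$
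Here $T$ bounds the total number of calls in our analysis, $L$ is the number of levels, and $r$ is the rank of each level. Note that $L$ and $K$ are constants, $Q=\Theta(N)$, $j=o(N)$ and $M\le j^2$.

The weights $a_\ell$ and resolutions $\varepsilon_\ell$ of the levels are
$$a_{L+1}=1,\qquad a_\ell=\Lambda^2a_{\ell+1}^2,\qquad \varepsilon_\ell=\frac1{\Lambda a_\ell^2}.$$
Since $a_1=\Lambda^{2^{L+1}-2}$ and $\Lambda=N^{\alpha+\tau+8}$, we have
$$a_\ell\,\varepsilon_{\ell+1}=\Lambda\quad(\ell\le L),\qquad 1+T/\varepsilon_\ell^2\le N^K\quad(\ell\le L+1).\tag{6}$$

Let $Y_\ell\in\mathbb R^{N\times r}$ and $X_\ell\in\mathbb R^{r\times r}$ be independent Gaussian matrices for $\ell=1,\dots,L$. Set
$$U_\ell=Y_\ell X_\ell,\qquad F=(a_1U_1,\dots,a_LU_L),\qquad H=I+FF^T.\tag{7}$$
The factor $Y_\ell$ selects a random subspace. The square factor $X_\ell$ makes it expensive to project that subspace out.

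Let $\mathcal G$ be the event that $\|Y_\ell\|$, $\|X_\ell\|$ and $\|X_\ell^{-1}\|$ are at most $N$ for every $\ell$. Standard Gaussian norm bounds and the estimate $\mathbb P(\|X_\ell^{-1}\|\ge s)\le2.35\sqrt r/s$ (Sankar et al., 2006) give $\mathbb P(\mathcal G)=1-o(1)$. On $\mathcal G$, we have $I\preceq H\preceq N^{K/2}I$.

## 3 Lower Bounds for Noisy Products

In this section, we analyze the oracle (5) for the matrix (7). We first bound the progress that can be made across one level, and then we chain the levels together.

For use in Section 4, we give the algorithm some free information. The *samples* are the vectors $h_i=Fg_i$ for $i=1,\dots,Q$, where the $g_i$ are independent Gaussian vectors. A *program* reads an $M$-bit string, the samples and its coins, and then calls $\mathcal O$ adaptively with unlimited memory. The string may depend arbitrarily on the matrices $Y_\ell,X_\ell$, the vectors $g_i$, the coins and any other randomness, but not on the noise in the program's own calls.

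We measure progress by a log-determinant. For a list $\mathcal V$ of at most $T$ queries, let
$$\Sigma(\mathcal V)=\sum_{v\in\mathcal V,\ v\neq0}\frac{vv^T}{\|v\|_H^2},\qquad \Psi_\ell(\mathcal V)=\log_N\det\big(I+\varepsilon_\ell^{-2}\Sigma(\mathcal V)\big).\tag{8}$$
Roughly, $\Psi_\ell$ counts the queried directions in which level $\ell$ is visible above the noise. We use two properties:
$$\Psi_\ell(\mathcal V\cup\mathcal V')\le\Psi_\ell(\mathcal V)+\Psi_\ell(\mathcal V'),\qquad \Psi_1(\mathcal V)\le K|\mathcal V|.\tag{9}$$
The first holds because $\det(I+A+A')\le\det(I+A)\det(I+A')$ for $A,A'\succeq0$. The second follows from the first, (6) and $H\succeq I$.

Our first lemma says that $Q$ products carry limited evidence about whether $j$ columns of a Gaussian factor are missing.

**Lemma 3.1 (Change of rank).** *Consider a deterministic adaptive algorithm that makes at most $Q$ exact products with $XX^T$. Let $\mathbb P_\nu$ be the law of its transcript when $X\in\mathbb R^{r\times\nu}$ is Gaussian. If $\nu-j\ge2Q\ge4$, then every event $\mathcal E$ satisfies*
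$$\mathbb P_\nu(\mathcal E)\le e^{j^2/2}\,\mathbb P_{\nu-j}(\mathcal E)^{1/2}.$$

If $X_\ell$ had $j$ fewer columns, then $j$ directions in the range of $Y_\ell$ would never be observed. Producing $j$ vectors almost orthogonal to them would require guessing $j^2$ numbers accurately. Together with Lemma 3.1, this gives the central estimate.

**Lemma 3.2 (One level).** *Let $1\le\ell\le L$, and let $\mathcal V$ be the queries of a program that makes at most $T'\le T$ calls. For large $N$,*
$$\mathbb P\big(\mathcal G,\ \ \Psi_\ell(\mathcal V)\le Q,\ \ \Psi_{\ell+1}(\mathcal V)>Kj\big)\le O\Big(\frac{T'}{TN}\Big)+2^{-j^2}.$$

The number of calls in Lemma 3.2 may be far larger than $N$. Only the directions that reach level $\ell$ are restricted, and this is what allows us to iterate the lemma.

A process that calls $\mathcal O$ is *restartable* if it meets two conditions:

1. It makes at most $T$ calls, divided into consecutive blocks of fixed lengths between 1 and $Q/K$.
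2. From the start of each block onward, it acts as a program for a suitable $M$-bit string.

We say that $x$ is *aligned* with $b$ if
$$x\ne0\qquad\text{and}\qquad b^Tx\ge\tfrac12\|x\|_H\|b\|_{H^{-1}}.\tag{10}$$
Suppose that $W$ satisfies (4) and $x$ solves $(W,b)$. Then the angle between $x$ and $W^{-1}b$ in the $W$-inner product is at most $\pi/6$. Hence $b^Tx\ge\frac{\sqrt3}2\|x\|_W\|b\|_{W^{-1}}$, and so $x$ is aligned with $b$.

**Lemma 3.3 (All levels).** *Let $x_1,\dots,x_N$ be the queries of a restartable process at $N$ fixed, distinct positions. Then*
$$\frac1N\sum_{i=1}^N\mathbb P(x_i\text{ is aligned with }e_i)=o(1).$$

A solver with bounded working memory can be restarted from its state at any step. This yields our first theorem.

**Theorem 3.4 (Working memory).** *Fix $\eta\in(0,1)$, $\alpha\ge6$ and $\tau\ge0$. Draw $H$ from (7), and draw $b$ uniformly from $\{e_1,\dots,e_N\}$. Every $M$-bit solver that makes at most $N^\tau$ calls to (5) solves $(H,b)$ with probability $o(1)$.*

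In particular, for large $N$, a solver that succeeds with probability $2/3$ whenever $I\preceq H\preceq N^KI$ needs more than $N^\tau$ products. The theorem also applies to any solver that tolerates arbitrary relative errors of size $N^{1-\alpha}$ in its products.

## 4 Lower Bounds for Sequences of Newton Systems

We now turn to exact products with the drifted matrix (3). These answers come from one symmetric matrix, so their deviations from $Hv$ are correlated. Nevertheless, the noisy oracle and the samples suffice to reproduce them.

**Lemma 4.1 (Simulation of exact products).** *Consider an algorithm that makes $t\le Q$ exact products with the matrix $W$ in (3). It can be simulated from at most $2t$ calls to $\mathcal O$, the samples $h_1,\dots,h_t$ and fresh coins. For every fixed $F$, the true and simulated output laws differ by $O(1/N)$ in total variation.*

The same samples can serve the runs on all $N$ right-hand sides. This makes the runs dependent, but each run still has the correct law. Sharing matters here, because independent samples for all runs would together reveal the range of $F$. Lemma 3.3 now gives the main result.

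**Theorem 4.2 (Preconditioners cannot be compressed).** *Fix $\eta\in(0,1)$ and $\alpha\ge6$. Take $\tau=0$ in Section 2.3, and let $c_0=1/(20LK)$. Draw $H$ from (7), $W$ from (3), and $b$ uniformly from $\{e_1,\dots,e_N\}$. Then:*

1. *With probability $1-o(1)$, the matrix $W$ satisfies (4) and has condition number at most $N^K$.*
2. *Every $(M,t)$-scheme with $t\le c_0N$ solves $(W,b)$ with probability $o(1)$.*

To apply the theorem to SQP, let $(W_k,b_k)$, $k\ge1$, be copies of $(W,b)$ that are independent given $H$. We consider two families of Newton systems (1).

- *Ill-conditioned Hessian*, with $N=n-m$. Take $B_k=\operatorname{diag}(W_k,I_m)$, $G_k=(0\ \ I_m)$, $\nabla_x\mathcal L_k=-(b_k,0)$ and $c_k=0$.
- *Ill-conditioned Jacobian*, with $N=m$. Take $B_k=I_n$, $G_k=(W_k\ \ 0)$, $\nabla_x\mathcal L_k=0$ and $c_k=-b_k$.

Under (4), both families have $B_k\succeq I/2$ and $G_kG_k^T\succeq I/2$. We ask the inner solver for a step $\tilde\Delta z$ with
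$$\|\Gamma_k\tilde\Delta z+\nabla\mathcal L_k\|\le\frac{\|\nabla\mathcal L_k\|}{2\,\|\Gamma_k\|\,\|\Gamma_k^{-1}\|}.\tag{11}$$
The adaptive accuracy condition of Hong et al. (2023) implies (11).

**Corollary 4.3 (Inner solvers for SQP).** *In either family, consider a randomized solver that, at iteration $k$, receives $\nabla\mathcal L_k$ and makes exact products with $\Gamma_k$. Suppose that it keeps at most $M$ bits between iterations and meets (11) with probability at least $2/3$ at each iteration. For large $N$, its expected number of products is at least $c_0N/4$ at every iteration.*

No number of earlier iterations lowers this cost. Our last result shows that nearly quadratic storage removes both obstructions.

**Proposition 4.4 (Nearly quadratic storage suffices).** *Suppose that $I\preceq H\preceq N^KI$ and $N$ is large. With $O(N^2\log N)$ bits, the following hold.*

1. *Any sequence of systems whose matrices satisfy (4) can be solved with $N$ exact products for the first system and $O(1)$ for each later one. This remains true if the factor $1/2$ in (2) is replaced by any fixed negative power of $N$.*
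2. *A solver making $N$ calls to (5) solves $(H,b)$ with probability $1-o(1)$.*

## 5 Conclusion

We proved that, for general Newton systems, subquadratic storage cannot save more than a constant fraction of the products needed to read each matrix again. This holds even when the matrices are almost identical. Polynomial savings from sketching, recycling or learned preconditioners must therefore come from moderate conditioning or further structure. We also showed that, with slightly inexact products, subquadratic working memory can raise the cost of one system from $N$ products to an arbitrarily large polynomial.

We leave two questions open. The first is whether Theorem 4.2 holds with no drift. The second is whether $\kappa^{1/2-o(1)}$ products per system are necessary at every condition number $\kappa\le N^2$, which would make conjugate gradients essentially optimal for subquadratic storage.

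## References

- Blanchard, M. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.
- Blanchard, M., Zhang, J., and Jaillet, P. Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. arXiv:2302.04963, 2023.
- Borodin, A. and Cook, S. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 1982.
- Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. The gradient complexity of linear regression. *COLT*, 2020.
- Bubeck, S., Ding, J., Eldan, R., and Rácz, M. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 2016.
- Chen, X. and Peng, B. Memory-query tradeoffs for randomized convex optimization. arXiv:2306.12534, 2023.
- Corrigan-Gibbs, H. and Kogan, D. The function-inversion problem: barriers and opportunities. *TCC*, 2019.
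- Dereziński, M., Epperly, E. N., and Meyer, R. A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- Eberly, W., Giesbrecht, M., Giorgi, P., Storjohann, A., and Villard, G. Solving sparse rational linear systems. *ISSAC*, 2006.
- Frangella, Z., Tropp, J. A., and Udell, M. Randomized Nyström preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 2023.
- Gower, R. M. and Richtárik, P. Randomized iterative methods for linear systems. *SIAM Journal on Matrix Analysis and Applications*, 2015.
- Hellman, M. A cryptanalytic time-memory trade-off. *IEEE Transactions on Information Theory*, 1980.
- Hong, I., Na, S., Mahoney, M. W., and Kolar, M. Constrained optimization via exact augmented Lagrangian and randomized iterative sketching. *ICML*, 2023.
- Marsden, A., Sharan, V., Sidford, A., and Valiant, G. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
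- Menart, M., Nikolov, A., and Shamir, O. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.
- Morales, J. L. and Nocedal, J. Automatic preconditioning by limited memory quasi-Newton updating. *SIAM Journal on Optimization*, 2000.
- Parks, M. L., de Sturler, E., Mackey, G., Johnson, D. D., and Maiti, S. Recycling Krylov subspaces for sequences of linear systems. *SIAM Journal on Scientific Computing*, 2006.
- Sankar, A., Spielman, D. A., and Teng, S.-H. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 2006.
- Shamir, O. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
- Sharan, V., Sidford, A., and Valiant, G. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.
- Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
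- Yao, A. C. Coherent functions and program checkers. *STOC*, 1990.
- Yu, J. and Blanchard, M. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
- Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., and Lin, Z. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.

# Appendix

Throughout, $N$ is sufficiently large. We use two standard facts about total variation. First, Pinsker's inequality gives
$$\mathrm{TV}\big(\mathcal N(\mu,C),\mathcal N(\mu',C')\big)=O\big(\|C^{-1/2}(\mu-\mu')\|+\|C^{-1/2}C'C^{-1/2}-I\|_F\big).\tag{12}$$
Second, suppose that the $i$-th answers of two adaptive processes differ by at most $\beta_i$ in total variation after every common good history. Step-by-step coupling shows that their transcripts differ by at most $\sum_i\beta_i$, plus the probability that the first process reaches a history that is not good.

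## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

We may assume that the algorithm makes exactly $Q$ orthonormal queries $u_1,\dots,u_Q$. We apply the Bartlett decomposition one query at a time, as in Braverman et al. (2020).

Before query $i$, the matrix $XX^T$ is the sum of a known matrix and a remainder $A_i$. Given the past, $A_i$ is Wishart with $\nu-i+1$ degrees of freedom on $\{u_1,\dots,u_{i-1}\}^\perp$. Consequently,
$$A_iu_i=s_iu_i+\sqrt{s_i}\,w_i,$$
where $s_i\sim\chi^2_{\nu-i+1}$ and $w_i$ is an independent Gaussian vector in $\{u_1,\dots,u_i\}^\perp$. The next remainder is
$$A_{i+1}=A_i-(\sqrt{s_i}\,u_i+w_i)(\sqrt{s_i}\,u_i+w_i)^T.$$
It is Wishart with $\nu-i$ degrees of freedom on $\{u_1,\dots,u_i\}^\perp$, independently of $(s_i,w_i)$.

Thus the transcript is a fixed function of independent variables, namely the $s_i$ and the coordinates of the $w_i$ in bases chosen from the past. Only the laws of the $s_i$ depend on $\nu$.

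Let $p_d$ be the $\chi^2_d$ density, and let $\Gamma$ denote the gamma function. For $d\ge2$,
$$\int_0^\infty\frac{p_{d+j}(s)^2}{p_d(s)}\,ds=\frac{\Gamma(d/2)\,\Gamma(d/2+j)}{\Gamma(d/2+j/2)^2}\le e^{j^2/d}.$$
The inequality holds because the logarithm of the ratio is a second difference of $\log\Gamma$ with step $j/2$, and $(\log\Gamma)''(x)\le2/x$ for $x\ge1$.

We apply this with $d=\nu-j-i+1\ge Q$ for $i=1,\dots,Q$. The likelihood ratio of $\nu$ against $\nu-j$ then has second moment at most $e^{j^2}$ under the latter law. The Cauchy–Schwarz inequality gives the claim. ∎

### A.2 Proof of Lemma 3.2

Write $a,U,X,Y$ for $a_\ell,U_\ell,X_\ell,Y_\ell$. Set $H_-=H-a^2UU^T\succeq I$ and $\theta=2N\varepsilon_\ell$. On $\mathcal G$, we have $\|U\|\le N^2$, and hence
$$a\|U\|\theta\le2N^3/\Lambda,\qquad a^2\|U\|^2\theta\le2N^5/\Lambda.\tag{13}$$

**Step 1: a truncated oracle.** This oracle knows $H_-$. It maintains a subspace $D$, initially zero, on which it also knows $UU^T$. Let $P_D$ be the orthogonal projector onto $D$. On a query $v\ne0$, it computes
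$$\mu(v)=\big(v^TH_-v+a^2\|U^TP_Dv\|^2\big)^{1/2}.$$
If $\operatorname{dist}(v,D)>\theta\mu(v)$, it makes one exact product $UU^Tv$, enlarges $D$ to contain $v$, and recomputes $\mu(v)$. In either case, it returns
$$H_-v+a^2UU^TP_Dv+\rho\,\mu(v)\,\zeta.$$
Zero queries are answered by zero and are ignored below.

When the answer is given, $\operatorname{dist}(v,D)\le\theta\mu(v)$. By (13), on $\mathcal G$,
$$\big|\|v\|_H-\mu(v)\big|\le\frac{2N^3}\Lambda\mu(v),\qquad \|a^2UU^T(v-P_Dv)\|\le\frac{2N^5}\Lambda\mu(v).\tag{14}$$
By (12), the answer differs from (5) by $O(N^5/(\rho\Lambda))=O(1/(TN))$ in total variation.

Now condition on the matrices, samples, coins and string. On $\mathcal G$, the true and truncated transcripts differ by $O(T'/(TN))$ in total variation. It therefore suffices to show that the event in the lemma has probability at most $2^{-j^2}$ for the truncated run.

**Step 2: few exact products are made.** Suppose that $\mathcal G$ holds and $\Psi_\ell(\mathcal V)\le Q$. Consider a query $v$ that enlarges $D$. With $D$ and $\mu(v)$ taken before the enlargement, (13) gives
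$$\|v\|_H\le\mu(v)+a\|U\|\operatorname{dist}(v,D)\le\frac2\theta\operatorname{dist}(v,D).$$
Hence $v/\|v\|_H$ is at distance at least $N\varepsilon_\ell$ from the span of the earlier enlarging queries.

Let $V$ have the $q$ normalized enlarging queries as its columns. Then
$$N^{\Psi_\ell(\mathcal V)}\ge\det(I+\varepsilon_\ell^{-2}V^TV)\ge\varepsilon_\ell^{-2q}\det(V^TV)\ge N^{2q}.$$
Thus the run makes at most $Q$ exact products with $UU^T$.

**Step 3: many almost orthogonal directions are found.** Suppose that $\mathcal G$ holds and $\Psi_{\ell+1}(\mathcal V)>Kj$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\Sigma(\mathcal V)$. They are at most $T$. If $\lambda_j\le\varepsilon_{\ell+1}^2/N$, then (6) would give
$$\Psi_{\ell+1}(\mathcal V)\le(j-1)K+N\log_N(1+1/N)\le Kj.$$
Hence $\lambda_j>\varepsilon_{\ell+1}^2/N$.

Let $\tilde\Sigma=\sum_{v\in\mathcal V}vv^T/\mu(v)^2$, using for each query the value of $\mu(v)$ in its answer. Let $E\in\mathbb R^{N\times j}$ contain orthonormal leading eigenvectors of $\tilde\Sigma$, chosen by a fixed rule. The truncated run determines $E$ without further access to $U$.

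By (14), $\Sigma/2\preceq\tilde\Sigma\preceq2\Sigma$. Therefore,
$$\frac{\varepsilon_{\ell+1}^2}{2N}\,a^2\|U^TE\|_F^2\le\operatorname{tr}(H\tilde\Sigma)\le2\operatorname{tr}(H\Sigma)\le2T.$$
Using $a\varepsilon_{\ell+1}=\Lambda$, $U^T=X^TY^T$ and $\|X^{-1}\|\le N$, we obtain
$$\|Y^TE\|_F^2\le4TN^3/\Lambda^2\le N^{-2}.$$

**Step 4: a fixed string rarely achieves both.** Fix an $M$-bit string $\sigma$. Run the program on $\sigma$ with the truncated oracle, and abort if more than $Q$ exact products are requested. Let $\mathcal E_\sigma$ be the event that the run does not abort and $\|Y^TE\|_F\le1/N$. By Steps 2 and 3, the event we must bound is contained in $\bigcup_\sigma\mathcal E_\sigma$. We bound $\mathbb P(\mathcal E_\sigma)$ without restricting to $\mathcal G$.

Condition on the other levels, the vectors $g_i$, the coins and all noise vectors. Choose an orthogonal matrix $O\in\mathbb R^{r\times r}$ whose first $Q$ columns span a space containing the $\ell$-th blocks of $g_1,\dots,g_Q$. Write $XO=(X',X'')$. The blocks $X'$ and $X''$ are independent Gaussian matrices with $Q$ and $r-Q$ columns. The samples are functions of $YX'$, and
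$$UU^T=Y\big(X'X'^T+X''X''^T\big)Y^T.\tag{15}$$

Given $Y$ and $X'$ as well, the run is a deterministic algorithm that makes at most $Q$ products with $X''X''^T$. Its transcript determines whether $\mathcal E_\sigma$ occurs.

Let $\mathbb P'$ describe the same run when $X''$ in (15) has only $r-Q-j$ columns. Since $r-Q-j\ge2Q$, Lemma 3.1 applies. Averaging over the conditioning and using Jensen's inequality gives
$$\mathbb P(\mathcal E_\sigma)\le e^{j^2/2}\,\mathbb P'(\mathcal E_\sigma)^{1/2}.$$

Under $\mathbb P'$, condition on $(X',X'')$ but not on $Y$. This matrix has $r-j$ columns, so there is $Z\in\mathbb R^{r\times j}$ with orthonormal columns orthogonal to its range. The run depends on $Y$ only through $Y(X',X'')$, which is independent of the Gaussian matrix $YZ$. Hence, given a run that does not abort, $(YZ)^TE$ is a $j\times j$ Gaussian matrix.

On $\mathcal E_\sigma$, every entry of this matrix has absolute value at most $1/N$. Thus $\mathbb P'(\mathcal E_\sigma)\le N^{-j^2}$. Since $M\le j^2$,
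$$\sum_\sigma\mathbb P(\mathcal E_\sigma)\le\big(2\sqrt{e/N}\big)^{j^2}\le2^{-j^2}.\qquad∎$$

### A.3 Proof of Lemma 3.3

Let $R=\lfloor Q/(Kj)\rfloor$. For large $N$, we have $R\ge N^{\eta/3}$, and so $R^{L-1}\ge T$.

Call each block a *group of order 1*. Form the groups of order $\ell+1$ by merging $R$ consecutive groups of order $\ell$, with possibly fewer in the last one. There is exactly one group of order $L$, and it contains all calls.

Every group begins at the start of a block, so its queries are those of a program. Apply Lemma 3.2 at level $\ell$ to each group of order $\ell$. The groups of each order contain at most $T$ calls in total. The exceptional probabilities, together with that of $\mathcal G^c$, therefore sum to at most
$$\mathbb P(\mathcal G^c)+O(L/N)+LT\,2^{-j^2}=o(1).$$

Outside these events, we argue by induction. Each group of order 1 has $\Psi_1\le Q$ by (9). If each group of order $\ell$ has $\Psi_\ell\le Q$, then each has $\Psi_{\ell+1}\le Kj$. By (9), each group of order $\ell+1$ then has $\Psi_{\ell+1}\le RKj\le Q$. Hence the list $\mathcal V$ of all queries satisfies
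$$\Psi_{L+1}(\mathcal V)\le Kj\qquad\text{with probability }1-o(1).\tag{16}$$

Let $V\in\mathbb R^{N\times N}$ have columns $x_i/\|x_i\|_H$, with a zero column when $x_i=0$. Then $\|V\|_F^2\le N$ and $VV^T\preceq\Sigma(\mathcal V)$. Since $\varepsilon_{L+1}=1/\Lambda$, each singular value of $V$ above $N^{-1/2}$ contributes at least 1 to $\Psi_{L+1}(\mathcal V)$. Under (16), there are at most $Kj$ such values. Bounding the diagonal of $V$ by the sum of its singular values gives
$$\sum_i|V_{ii}|\le\sqrt{KjN}+\sqrt N=o(N).$$
Since $|V_{ii}|\le1$ always holds, it follows that $N^{-1}\sum_i\mathbb E|V_{ii}|=o(1)$.

Let $P$ project onto the null space of $F^T$. This is a uniformly random subspace of dimension $N-Lr\ge N/2$, and $H^{-1}\succeq P$. The variable $\|Pe_i\|^2$ has a beta law with mean at least $1/2$ and variance $O(1/N)$. Thus $\|e_i\|_{H^{-1}}\ge1/2$ with probability $1-O(1/N)$. In that case, alignment of $x_i$ with $e_i$ forces $V_{ii}\ge1/4$. Markov's inequality finishes the proof. ∎

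### A.4 Proof of Theorem 3.4

Pad the solver with zero queries so that it makes exactly $\lfloor N^\tau\rfloor$ calls. Run it on $e_1,\dots,e_N$ in turn, and after each run submit its output $x_i$ as one more query. There are at most $N(N^\tau+1)\le T$ calls.

Let each call be a block. The solver's current state is an $M$-bit string from which the process continues, so the process is restartable. If $x_i$ solves $(H,e_i)$, then it is aligned with $e_i$. Lemma 3.3 gives the result. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 4.1

Let $v_1,\dots,v_{i-1}$ be the earlier queries, with answers $y_1,\dots,y_{i-1}$. We replace each requested vector $v$ by
$$v_i=v-\sum_{l<i}\frac{y_l^Tv}{y_l^Tv_l}\,v_l,$$
skip it if it is zero, and recover the requested product by linearity. In the true process, this ensures $v_l^Ty_{l'}=0$ for all $l\ne l'$.

**The simulator.** To answer $v_i$, it calls $\mathcal O(v_i)$ twice, obtaining $y'$ and $y''$. It draws $\xi\sim\mathcal N(0,1)$ and sets
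$$s=|v_i^Ty'|^{1/2},\qquad u=y''+\rho s\,h_i+\rho\xi\,y',\qquad y_i=u-\sum_{l<i}\frac{v_l^Tu}{v_l^Ty_l}\,y_l.$$
This also maintains $v_l^Ty_{l'}=0$ for $l\ne l'$. The simulator outputs zero if a denominator vanishes, which cannot happen on the good histories defined next.

**Good histories.** For the analysis, rescale each pair $(v_l,y_l)$ so that $\|v_l\|_H=1$. Put $z_l=H^{1/2}v_l$ and $w_l=H^{-1/2}y_l$. Call a history *good* if $\|w_l-z_l\|\le\rho N$ for every $l<i$. In the true process, $w_l=(I+\rho\Xi)z_l$, so all histories are good when $\|\Xi\|\le N$.

Fix a good history and write
$$z=z_i,\qquad Z=(z_l)_{l<i},\qquad \Delta=(w_l-z_l)_{l<i},\qquad \delta=\rho N^2.$$
For $l<l'\le i$, we have $z_{l'}^Tw_l=0$, and hence $|z_{l'}^Tz_l|\le\rho N$. Consequently,
$$\|\Delta\|\le\delta,\qquad\|Z^TZ-I\|\le\delta,\qquad\|Z^Tz\|\le\delta.$$
Let $P$ project onto the orthogonal complement of the range of $Z$. Then $z=Pz+Z\gamma$ with $\|\gamma\|\le2\delta$.

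We show that, in both processes, $w_i$ is conditionally Gaussian on the range of $P$, with
$$\text{mean }\ Pz+O(\delta^2),\qquad\text{covariance }\ \rho^2P\big(I+zz^T+O(\delta)\big)P.\tag{17}$$
The error terms are in the Euclidean and operator norms, respectively.

**The true answer.** Symmetry gives $Z^Tw_i=(Z+\Delta)^Tz=0$. Therefore,
$$w_i=P(I+\rho\Xi)(Pz+Z\gamma)=Pz+P\Delta\gamma+\rho P\Xi Pz.$$
Given the history, $P\Xi P$ is a GOE matrix on the range of $P$. This follows by induction on the queries, from orthogonal invariance and the independence of the entries. So $P\Xi Pz$ is centered Gaussian with covariance $\|Pz\|^2P+Pzz^TP$. Since $\|Pz\|^2=1-O(\delta^2)$ and $\|\Delta\gamma\|\le2\delta^2$, we obtain (17).

**The simulated answer.** Condition on $y'$. Except with probability $e^{-\Omega(N^2)}$, the Gaussian noise vector in $y'$ has norm at most $N$. Since $H\succeq I$, we then have
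$$H^{-1/2}y'=z+O(\delta),\qquad s^2=1+O(\delta).$$
The sample $h_i$ has not been used earlier in this run, so it is independent of the history and of $y'$. Hence $H^{-1/2}u$ is Gaussian with mean $z$ and covariance
$$\rho^2H^{-1/2}\big(I+s^2FF^T+y'y'^T\big)H^{-1/2}=\rho^2\big(I+zz^T+O(\delta)\big).$$

The last step of the simulator gives $w_i=\Pi H^{-1/2}u$, where
$$\Pi=I-(Z+\Delta)J^{-1}Z^T,\qquad J=Z^T(Z+\Delta).$$
The matrix $J$ is diagonal and equals $I+O(\delta)$. Since $Z^T\Pi=0$, we have
$$\Pi=P\Pi=P-P\Delta J^{-1}Z^T.$$
Thus $\Pi=P+O(\delta)$ and $\Pi z=Pz+O(\delta^2)$, which gives (17).

**Comparison.** On the range of $P$, both covariances are at least $\rho^2I/2$. By (12), the two answers differ in total variation by
$$O\big(\delta^2/\rho+\sqrt N\,\delta\big)=O(\rho N^4).$$
Summing over $t\le N$ answers gives $O(\rho N^5)=O(1/N)$, because $\alpha\ge6$. ∎

### B.2 Proof of Theorem 4.2

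The first claim follows from (4) and the bound $I\preceq H\preceq N^{K/2}I$ on $\mathcal G$.

For the second claim, let $\sigma$ be the encoder's string. For $i=1,\dots,N$, run the solver on $(\sigma,e_i)$ through the simulator of Lemma 4.1, using the same samples in all runs. Pad each run to exactly $2t$ calls, and then submit its output $x_i$ as one more query.

Let each run be a block. Since $t\le N/(20LK)$ and $Q=(1+o(1))N/(8L)$, each block has length $2t+1\le Q/K$. The total number of calls is at most $N^2=T$. Every run uses only $\sigma$, the samples, the coins and its own oracle answers. The process is therefore restartable, with the string $\sigma$ for every block. By Lemma 3.3, the average probability that $x_i$ is aligned with $e_i$ is $o(1)$.

Now condition on $F$ and the scheme's coins. This fixes $\sigma$ and leaves the vectors $g_l$ independent and Gaussian. Lemma 4.1 therefore applies to each run separately. Alignment depends only on the output, $e_i$ and $H$. Hence the true solver's output is aligned with $b$ with probability $o(1)$.

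Finally, (4) holds with probability $1-o(1)$, and under (4) every vector that solves $(W,b)$ is aligned with $b$. ∎

### B.3 Proof of Corollary 4.3

In both families, a product with $\Gamma_k$ requires at most two products with $W_k$. Let $u$ consist of the first $N$ coordinates of $\tilde\Delta z$. Then $W_ku-b_k$ is a block of the residual in (11), and $\|\nabla\mathcal L_k\|=\|b_k\|$.

When $W_k\succ0$, we also have $\operatorname{cond}(\Gamma_k)\ge\operatorname{cond}(W_k)$. In the first family, $W_k$ is a direct summand of $\Gamma_k$. In the second, each eigenvalue $\lambda$ of $W_k$ yields the eigenvalues $(1\pm\sqrt{1+4\lambda^2})/2$ of $\Gamma_k$. One of these has modulus at least $\lambda$, and the other has modulus at most $\lambda$. Thus (11) implies
$$\frac{\|u-W_k^{-1}b_k\|_{W_k}}{\|W_k^{-1}b_k\|_{W_k}}\le\sqrt{\operatorname{cond}(W_k)}\;\frac{\|W_ku-b_k\|}{\|b_k\|}\le\frac12.$$

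The state entering iteration $k$ is an $M$-bit function of $H$, the solver's coins, and the earlier GOE matrices and right-hand sides. Treat the latter as coins too. Stopping iteration $k$ after $\lfloor c_0N/2\rfloor$ products then defines an $(M,t)$-scheme with $t\le c_0N$.

By Theorem 4.2, the solver meets (11) within this budget with probability $o(1)$, uniformly in $k$. It therefore exceeds the budget with probability at least $2/3-o(1)$. Its expected number of products is then at least $c_0N/4$. ∎

### B.4 Proof of Proposition 4.4

For the first claim, read $W_1$ with $N$ products. Store the symmetric matrix $\hat W$ obtained by rounding its entries to multiples of $\rho$. This takes $O(N^2\log N)$ bits. Since $H\succeq I$, condition (4) shows that $\hat W$ is within a factor $1+O(\rho N)$ of every $W_k$ in the semidefinite order. Each step
$$x\leftarrow x+\hat W^{-1}(b_k-W_kx)$$
therefore multiplies the energy-norm error by $O(\rho N)$. A constant number of steps from $x=0$ reaches any fixed inverse-polynomial accuracy.

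For the second claim, proceed as follows for $i=1,\dots,N$. Choose, by a fixed rule, a unit vector $v_i$ orthogonal to the stored vectors $y_1,\dots,y_{i-1}$. Store $y_i$, the answer $\mathcal O(v_i)$ rounded to multiples of $\rho$.

With probability $1-o(1)$, all noise vectors have norm at most $N/2$. In that case, the stored vectors occupy $O(N^2\log N)$ bits and
$$\|y_i-Hv_i\|\le\rho N\|v_i\|_H\qquad\text{for all }i.$$
Because $\|v_i\|\le\|v_i\|_H$, it follows that
$$|v_i^THv_l|\le\rho N\|v_i\|_H\|v_l\|_H\quad(i\ne l),\qquad v_i^Ty_i=(1+O(\rho N))\|v_i\|_H^2.$$

Let $Z$ be the square matrix with columns $H^{1/2}v_i/\|v_i\|_H$. Then $Z^TZ=I+O(\rho N^2)$, and hence $ZZ^T=I+O(\rho N^2)$. The output
$$x=\sum_{i=1}^N\frac{v_i^Tb}{v_i^Ty_i}\,v_i$$
satisfies $H^{1/2}x=(I+O(\rho N^2))H^{-1/2}b$. Thus $x$ solves $(H,b)$. ∎
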